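# A short proof of the graphical characterization of the largest chain graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Volf and Studený proved that a finite chain graph is the largest one among the chain graphs with the same underlying graph and the same complexes iff all its arrows are protected. Their proof relies on Frydenberg's theorem that a largest graph exists. We give a short proof from the definitions, which yields Frydenberg's existence theorem as well. The main step shows that the inner vertices of the complexes with two given ends have, taken together, the same descendants in all equivalent chain graphs.

*Keywords:* Chain graphs; Markov equivalence; Largest chain graph; Complexes; Protected arrows

## 1. Introduction

This note concerns the standard representative of a class of equivalent chain graphs. Chain graphs, due to Lauritzen and Wermuth [3], describe conditional independence structures by a mixture of lines and arrows. Frydenberg [2] proved that, under the classical (Lauritzen–Wermuth–Frydenberg) interpretation, two chain graphs are Markov equivalent exactly when their underlying graphs and their complexes agree. He also proved that each equivalence class has a *largest* member, whose arrows occur in all the other members (Ref. [2], Proposition 5.7).

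A procedure for finding this graph was given by Studený [7]. Volf and Studený [10] then characterized the largest chain graphs as those in which every arrow is *protected*. Their proof uses Frydenberg's existence theorem and eleven auxiliary statements. Roverato [6] later obtained a different characterization, based on merging components. Studený, Roverato and Štěpánová [8] studied that operation further and used it to derive invariants of equivalence. More recently, Meek and Sadeghi [4] defined representatives for a much wider family of mixed graphs by means of separation properties, and related them to largest graphs.

We prove the theorem of Volf and Studený from one observation about paths and two lemmas. No result from the literature is used. The first lemma removes a non-protected arrow. Its construction is the one in Lemmas 3.3 and 3.4 of Ref. [10], but a partition of the vertices into three sets replaces the arrow-by-arrow inductions which justify it there. The second lemma provides sets of vertices which no descending route can leave, in any graph of the class. Every protected arrow enters such a set, and so it occurs throughout the class. This lemma makes the existence theorem unnecessary.

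The sets in question have a familiar ancestor. In a directed graph, conditioning on a descendant of a common child of two vertices always connects them. This fact goes back to the theory of d-separation (see Verma and Pearl [9]), and such descendants appear explicitly in Richardson's equivalence theorem for cyclic graphs [5]; see also Claassen and Mooij [1]. The inducing vertices of Ref. [4] are a related notion. What we add is a direct graphical proof of the invariance for chain graphs, and its application to protected arrows.

Section 2 fixes the terminology and Section 3 contains the proof. Section 4 compares it with the earlier arguments.

## 2. Basic concepts

### 2.1. Graphs and routes

A *hybrid graph* $G$ consists of a finite non-empty set $V$ of vertices and a set $E_G$ of ordered pairs of distinct vertices. Vertices $a,b$ are *adjacent* if at least one of $(a,b)$, $(b,a)$ is in $E_G$. They are joined by a *line* $a - b$ if both pairs are in $E_G$, and by an *arrow* $a\to b$ if only $(a,b)$ is. The adjacency relation on $V$ is the *underlying graph* of $G$.

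A *route* is a sequence $(w_0,\dots,w_n)$, $n\ge 0$, in which consecutive vertices are adjacent. Its *ends* are $w_0,w_n$, its *inner vertices* are $w_1,\dots,w_{n-1}$, and its *segments* are the routes $(w_i,w_{i+1},\dots,w_j)$. It is a *chordless path* if its vertices are distinct and only consecutive ones are adjacent. It is *descending* if $(w_{i-1},w_i)\in E_G$ for $i=1,\dots,n$.

We write $a\le_G b$, and call $b$ a *descendant* of $a$, if a descending route leads from $a$ to $b$. This relation is reflexive and transitive. We write $a<_G b$ if $a\le_G b$ holds and $b\le_G a$ does not.

A *complex* is a chordless path of the form

$$w_0\to w_1 - \cdots - w_{n-1}\leftarrow w_n,\qquad n\ge 2 .$$

Its two arrows are called *complex arrows*. A complex read backwards is again a complex, and its ends are distinct and non-adjacent.

**Lemma 2.1.** *If a chordless path $(w_0,\dots,w_n)$ in a hybrid graph has $w_0\to w_1$ and $w_{n-1}\leftarrow w_n$, then one of its segments is a complex.*

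**Proof.** Take the first arrow of the path that points backwards, and the last arrow before it. The latter points forwards, and only lines lie between the two. □

### 2.2. Chain graphs

A hybrid graph $G$ is a *chain graph* if no descending route that returns to its starting vertex contains an arrow. In other words, $a\to b$ implies $a<_G b$. Thus, for *adjacent* vertices $a,b$ of a chain graph,

$$(a,b)\in E_G\iff a\le_G b,\qquad\quad a\to b \text{ in } G\iff a<_G b. \tag{1}$$

Two chain graphs are *equivalent* if their underlying graphs coincide and their complexes coincide. This is the graph equivalence for which the theorem is stated in Ref. [10]. Its probabilistic meaning will not be needed.

Given equivalent chain graphs $G$ and $H$, we call $H$ *larger* than $G$ if $E_H\supseteq E_G$, or equivalently, if all arrows of $H$ are arrows of $G$. A member of an equivalence class is its *largest chain graph* if it is larger than every member. A class clearly has at most one such graph. We do not assume that it has one.

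## 3. Characterization of the largest chain graphs

### 3.1. Protected arrows

**Definition 3.1** (Ref. [10]). An arrow $u\to v$ of a chain graph $G$ is *protected* if $G$ has a complex arrow $x\to y$ with $u\le_G x$ and $y\le_G v$.

**Lemma 3.1.** *Let $u\to v$ be a non-protected arrow of a chain graph $G$. Then there is a chain graph $H$, equivalent to $G$ and larger than $G$, in which $u - v$ is a line.*

**Proof.** Partition the vertices into the sets

$$A=\{w:\ u\not\le_G w,\ w\le_G v\},\qquad B=\{w:\ u\le_G w\le_G v\},\qquad C=\{w:\ w\not\le_G v\}.$$

Obtain $H$ from $G$ by turning every arrow with both ends in $B$ into a line. Then $E_H\supseteq E_G$, the underlying graph is unchanged, and $u - v$ in $H$.

No pair in $E_G$ leads out of $C$, and none leads from $B$ to $A$. The same holds for $E_H$, because the new pairs lie within $B$. Hence a descending route of $H$ that returns to its starting vertex stays within one of the three sets. It contains no arrow, since $H$ has no arrow within $B$ and agrees with $G$ within $A$ and within $C$. So $H$ is a chain graph.

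As $u\to v$ is not protected, no complex arrow of $G$ has both ends in $B$. Therefore every complex of $G$ is a complex of $H$. Conversely, let $\pi$ be a complex of $H$. Its two arrows are arrows of $G$, so by Lemma 2.1 some segment of $\pi$ is a complex of $G$, and hence of $H$. This segment must be all of $\pi$, because in $H$ only the first and last edges of $\pi$ are arrows. Thus $H$ is equivalent to $G$. □

### 3.2. Descendants of complexes

Let $x,z$ be the ends of a complex in a chain graph $G$. Let $Y(x,z)$ be the set of inner vertices of *all* complexes with ends $x,z$. This set depends only on the equivalence class of $G$. Put

$$D_G(x,z)=\{w:\ y\le_G w\ \text{ for some } y\in Y(x,z)\}.$$

Each inner vertex of a complex is reached from either end by an arrow followed by lines. Hence

$$x<_G w\quad\text{and}\quad z<_G w\qquad\text{for all } w\in D_G(x,z). \tag{2}$$

**Lemma 3.2.** *If $G$ and $K$ are equivalent chain graphs and $x,z$ are the ends of a complex, then $D_G(x,z)=D_K(x,z)$.*

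**Proof.** We drop $(x,z)$ from the notation. By symmetry it is enough to prove $D_G\subseteq D_K$, so suppose that this fails. Since $Y\subseteq D_K$, there is a descending route $\rho$ in $G$ from some $y\in Y$ whose last vertex $t$ is its only vertex outside $D_K$.

By (2), $x<_G t$ and $z<_G t$. If $t$ were adjacent to both $x$ and $z$, then by (1) $x\to t\leftarrow z$ would be a complex of $G$, giving $t\in Y\subseteq D_K$. So we may assume that $t$ is not adjacent to $x$.

Follow a complex with ends $x,z$ from $x$ to $y$, and then follow $\rho$. This gives a descending route in $G$ from $x$ to $t$ with all inner vertices in $D_K$. Let $\pi=(w_0,\dots,w_n)$ be a shortest route with these properties. We have $n\ge2$, as $x$ and $t$ are distinct and non-adjacent. Moreover, $\pi$ is a chordless path. Indeed, a repetition of a vertex could be cut out, and if $w_i,w_j$ were adjacent with $j>i+1$, then (1) would provide the shortcut $(w_i,w_j)\in E_G$.

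Now read $\pi$ in $K$. Since $w_1\in D_K$, (2) and (1) give $x\to w_1$ in $K$. Since $w_{n-1}\in D_K$ and $t\notin D_K$, we have $w_{n-1}\leftarrow t$ in $K$. By Lemma 2.1, a segment of $\pi$ is a complex of $K$, and hence of $G$. This is impossible, because $\pi$ is descending in $G$. □

**Example.** Let $G$ have the vertices $u,x,z,a,b$, with an arrow from each vertex to every later one in this list, except that $x$ and $z$ are not adjacent. The complexes are $x\to a\leftarrow z$ and $x\to b\leftarrow z$, and $D_G(x,z)=\{a,b\}$. The protected arrows are the six arrows entering this set, among them the non-complex arrows $u\to a$ and $u\to b$. Reversing $a\to b$ gives an equivalent chain graph in which $b$ is not a descendant of $a$. This is why all complexes with the same ends must be taken together in Lemma 3.2.

### 3.3. Main results

**Consequence 3.3.** *An arrow $u\to v$ of a chain graph $G$ is protected in $G$ iff $u\to v$ in every chain graph equivalent to $G$.*

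**Proof.** A non-protected arrow is a line in some equivalent chain graph, by Lemma 3.1.

Conversely, let $u\le_G x$ and $y\le_G v$, where $x\to y$ is an arrow of a complex with ends $x,z$. The set $D_G(x,z)$ contains $v$, and by (2) it does not contain $u$. By Lemma 3.2, the same is true of $D_K(x,z)$ for every chain graph $K$ equivalent to $G$. Hence $(v,u)\notin E_K$. As $u$ and $v$ are adjacent, $u\to v$ in $K$. □

**Theorem 3.4** (Ref. [10], Theorem 3.7). *A chain graph is the largest chain graph of its equivalence class iff all its arrows are protected.*

**Proof.** By definition, a chain graph is the largest of its class iff each of its arrows occurs in every member of the class. Apply Consequence 3.3. □

The existence of the largest chain graph and its construction now follow together.

**Theorem 3.5** (Ref. [2], Proposition 5.7; Ref. [10], Theorem 3.9). *The equivalence class of any chain graph $G$ has a largest chain graph. It arises from $G$ by turning all non-protected arrows into lines.*

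**Proof.** Let $L$ be a member of the class with the fewest arrows. All its arrows are protected in $L$, since otherwise Lemma 3.1 would give a member with fewer arrows. By Theorem 3.4, $L$ is the largest chain graph of the class. Its arrows are therefore exactly those common to all members. By Consequence 3.3, these are the protected arrows of $G$. □

In particular, equivalent chain graphs have the same protected arrows. Thus Consequences 3.6 and 3.8 of Ref. [10] are recovered as well.

## 4. Conclusions

The proof above is simpler than that of Ref. [10] in two separate respects.

First, the removal of a non-protected arrow is verified in one step. Lemma 3.1, together with the observation in Lemma 2.1, does the work of nine statements of Ref. [10]: Lemmas 2.1, 2.2, 2.4, 3.1, 3.3 and 3.4, and Consequences 2.3, 2.5 and 3.2. No intermediate graph with directed cycles occurs, so there is no need to keep track of cyclic arrows.

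Second, the existence theorem is no longer a prerequisite. Lemma 3.5 of Ref. [10] carries a protected arrow only to a *larger* equivalent graph, and the comparison of two arbitrary members of a class is left to Frydenberg's theorem. Here that comparison is the single shortest-route argument of Lemma 3.2, and existence follows by choosing a graph with the fewest arrows.

The argument also needs neither the components and merging operations of Refs. [6,8] nor the separation theory of Ref. [4]. Those tools serve further purposes in the cited works, but the characterization by protected arrows can be proved without them.
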